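# Global Convergence of Bregman Plug-and-Play with Log-Concave Priors: A Sharp Threshold on the Inverse Gamma Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman Plug-and-Play (B-PnP) solves Poisson inverse problems with a denoiser trained on inverse gamma noise of level $\gamma$ and shape $a=\gamma-1$. Its known guarantee is convergence to a stationary point. We ask whether global optimality can be guaranteed when the prior is log-concave and the denoiser is the exact posterior mean, as it can for Gaussian noise. For images with $n$ pixels, we prove that the implicit regularizer is convex for all log-concave priors if and only if $a\ge\gamma-1/n$. The original shape is therefore below the threshold as soon as $n\ge2$. Below the threshold, a total variation prior already gives a nonconvex regularizer, and other log-concave priors give arbitrarily many attracting fixed points. For each fixed $a<\gamma$, minimizing the objective up to a small constant per pixel is NP-hard. Above the threshold, under the usual NoLip condition, B-PnP converges linearly to the global minimizer, and we find the best contraction factor. The shape $a=\gamma$ is the smallest one that is safe for all image sizes.

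## 1 Introduction

In photon-limited imaging, one observes counts $y\sim\mathcal P(Ax)$ and estimates the image $x\in\mathbb R^n_{++}$ by minimizing
$$\Psi=\lambda f+\phi,\qquad f(x)=\sum_{j=1}^m y_j\log\frac{y_j}{(Ax)_j}+(Ax)_j-y_j, \tag{1}$$
where $\phi$ is a regularizer and $\lambda>0$. Plug-and-Play (PnP) methods (Venkatakrishnan et al., 2013) specify $\phi$ only through a denoiser. Since $\nabla f$ is not Lipschitz, Hurault et al. (2023) work in the geometry of Burg's entropy $h(x)=-\sum_i\log x_i$. Their algorithm is
$$\textbf{(B-PnP)}\qquad x^{k+1}=\mathcal B\circ\nabla h^*(\nabla h-\lambda\nabla f)(x^k). \tag{2}$$
The denoiser $\mathcal B$ is trained to approximate the posterior mean (MMSE) for inverse gamma noise with scale $\gamma x_i$ and shape $\gamma-1$. Their theorem gives convergence to a stationary point of (1), for a possibly nonconvex $\phi$.

For a multimodal prior, this is the natural guarantee. For a log-concave prior, one expects more. The Poisson posterior is then log-concave, and a Gaussian MMSE denoiser would be the proximal operator of a convex function. Our goal is to determine whether the guarantee for B-PnP can be improved to global optimality in this case. All our results concern exact MMSE denoisers of log-concave priors.

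In Section 3, we let the shape $a$ of the noise vary, which preserves the proximal structure of the denoiser. We show that $\phi$ is convex for every log-concave prior exactly when
$$a\ge\gamma-\frac1n .$$
The shape $\gamma-1$ meets this condition for a single pixel and fails it for every larger image.

In Section 4, we prove two lower bounds and a matching convergence result.

- With the original shape, take any blur that mixes at least three pixels, any observation and any $\lambda$. Some log-concave prior then gives arbitrarily many local minimizers, with arbitrarily large gaps between their values. Under the NoLip condition, all of them attract B-PnP (Theorem 2).
- For each fixed $a<\gamma$, approximate minimization of $\Psi$ is NP-hard (Theorem 3).
- For $a>\gamma-1/n$ and under the NoLip condition, B-PnP converges to the global minimizer with the sharp factor $\gamma/(a+1/n)$ (Theorem 4).

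In Section 5, we show that the shape $a=\gamma$ also removes a bias in total flux for exponential priors on cones.

## 2 Related Works

**Poisson Plug-and-Play** Al-Shabili et al. (2022) introduced Bregman PnP schemes. Hurault et al. (2023) matched the training noise to the geometry and proved convergence to stationary points. Their inverse gamma denoiser has since been used in samplers (Klatzer et al., 2025; Faye et al., 2025). Modrzyk et al. (2026) instead combine a Gaussian denoiser with majorization-minimization. We know of no earlier convexity or global optimality theorem for the regularizer of an inverse gamma MMSE denoiser.

**MMSE denoisers as proximal operators** The Gaussian MMSE denoiser is a proximal operator (Gribonval, 2011), and its penalty is convex when the prior is log-concave (Gribonval and Machart, 2013). Gribonval and Nikolova (2021) extend the first fact to other noise models. Their Remark 4 leaves the extension of the second fact open, and Theorem 1 answers the Burg version of that question. For Gaussian noise, stationarity results include Xu et al. (2020) and Hurault (2026). Pesme et al. (2025) obtain global guarantees for log-concave priors. They rely on the stability of log-concavity under convolution, which does not apply to multiplicative noise.

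**Bregman optimization** The NoLip condition and the $O(1/k)$ rate for convex problems are due to Bauschke et al. (2017). Lu et al. (2018) give linear rates under relative strong convexity. We use their three-point argument once this property has been established for $\phi$.

**Covariance inequalities** Convexity of $\phi$ amounts to a bound on posterior covariances. In dimension one, the bound we need is a classical moment inequality (Berwald, 1947; Borell, 1973). In higher dimension, the inequality of Brascamp and Lieb (1976) loses too much. We prove the required bound with the $L^2$ method of Hörmander (1965), in its version for convex domains (see Kolesnikov and Milman, 2017). Multiplying the test field by an auxiliary weight is an idea from the twisted estimates of Ohsawa and Takegoshi (1987).

## 3 Inverse gamma denoising prior

**Notations** We write $\omega(t)=t-1-\log t$, so that the Bregman divergence of $h$ is $D_h(x,z)=\sum_i\omega(x_i/z_i)$. The vector of ones is $\mathbf 1$. A measure is *log-concave* if it has a log-concave density on some affine subspace. For finite measures, affine images and convolutions preserve this property (Prékopa, 1973). Throughout, $a,\gamma,\lambda>0$ and
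$$\kappa=a+\frac1n .$$
The following assumption holds in the whole paper.

**Assumption 1.**
(i) $A$ has nonnegative entries and no zero row, and $y\in\mathbb R^m_+$.
(ii) The prior $\pi$ is a log-concave probability measure on $\mathbb R^n_{++}$.

We denote by $K\subset\mathbb R^n_{++}$ the relative interior of the support of $\pi$.

### 3.1 Noise model with a free shape

Given $x$, let the pixels of $z$ be independent inverse gamma variables with shape $a$ and scale $\gamma x_i$:
$$p(z|x)=\prod_{i=1}^n\frac{(\gamma x_i)^a}{\Gamma(a)}\,z_i^{-a-1}e^{-\gamma x_i/z_i}. \tag{3}$$
The model of Hurault et al. (2023) has density proportional to $e^{-\gamma D_h(x,z)}$ with respect to $dz$, which gives $a=\gamma-1$. The same density with respect to the scale-invariant measure $\prod_i dz_i/z_i$ gives $a=\gamma$.

The MMSE denoiser is
$$\mathcal B(z)=\mathbb E[x|z]=\nabla\Lambda(\gamma\nabla h(z)),\qquad \Lambda(\theta)=\log\int e^{\langle\theta,x\rangle-ah(x)}\,\pi(dx). \tag{4}$$
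With $\Lambda^*$ the convex conjugate of $\Lambda$, define
$$g(z)=-\frac1\gamma\Lambda(\gamma\nabla h(z))-h(z)-n,\qquad
\phi(x)=\begin{cases}\frac1\gamma\Lambda^*(x)-h(x)&\text{if }x\in K,\\+\infty&\text{otherwise.}\end{cases} \tag{5}$$

**Proposition 1** (Proof in Appendix A). *For all $z\in\mathbb R^n_{++}$,*
$$\mathcal B(z)=z-(\nabla^2h(z))^{-1}\nabla g(z)=\operatorname*{arg\,min}_x\{\phi(x)+D_h(x,z)\},$$
*and the minimum equals $g(z)$.*

Every shape thus gives a Bregman Score Denoiser in the sense of Hurault et al. (2023). On the range of $\mathcal B$, the function $\phi$ is the regularizer of their Proposition 1. For $a=\gamma-1$, the function $-\gamma g$ is the log-density of $z$ up to a constant.

### 3.2 When is the regularizer convex?

The Hessian of $\Lambda^*$ is an inverse covariance matrix. We must therefore compare a covariance with $(\nabla^2h)^{-1}$ evaluated at the mean.

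**Proposition 2** (Proof in Appendix B). *Let $\mu=e^{-ah}\nu$ be a probability measure on $\mathbb R^n_{++}$, with $\nu$ log-concave. Its mean $\bar x$ and covariance $\Sigma$ satisfy*
$$a\Sigma+\operatorname{Diag}(\Sigma_{ii})\preceq\operatorname{Diag}(\bar x_i^2). \tag{6}$$
*In particular, $\kappa\Sigma\preceq\operatorname{Diag}(\bar x_i^2)$.*

**Remark 1.** The Brascamp–Lieb inequality gives $a\Sigma\preceq\operatorname{Diag}(\bar x_i^2+\Sigma_{ii})$, where the variances appear with the opposite sign. Together with the one-dimensional bound, it yields the constant $a(a+1)/(a+2)<a$ in place of $\kappa$. This would not cover the shape $a=\gamma$.

The constant $\kappa$ is attained by standard image models. Let the pixels form a periodic grid, and consider
$$\pi(dx)\propto\exp\Big(-\tau\sum_{i\sim j}|x_i-x_j|^r-b\sum_ix_i\Big)dx\quad\text{on }\mathbb R^n_{++}, \tag{7}$$
with $\tau,b>0$ and $r\ge1$. This is a total variation prior for $r=1$ and a Gaussian smoothness prior for $r=2$.

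**Theorem 1** (Proof in Appendix C).

*(i) For every log-concave prior, $\phi-(\kappa/\gamma-1)h$ is convex on $K$. In particular, $\phi$ is convex if $a\ge\gamma-1/n$.*

*(ii) If $a<\gamma-1/n$, then for every prior (7), $\phi$ is nonconvex on a segment of constant images. For $b$ small enough, this segment lies in the range of $\mathcal B$.*

**Remark 2.** If the pixels are independent under $\pi$, then $\phi$ is separable and (i) applies with $n=1$. The original shape then gives a convex regularizer. Its failure is caused by dependence between pixels.

## 4 Plug-and-Play restoration on both sides of the threshold

### 4.1 The B-PnP algorithm

Statements about the iterates (2) use the following condition.

**Assumption 2 (NoLip).** $H=h-\lambda f$ is convex on $\mathbb R^n_{++}$.

It follows from the stepsize condition $\lambda L_f<1$ of Hurault et al. (2023, Theorem 2). It holds whenever $\lambda\|y\|_1\le1$ (Bauschke et al., 2017, Lemma 7).

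Since $f\ge0$, we have $H\le h$. The convex function $H$ therefore tends to $-\infty$ along each positive coordinate direction, which forces $\nabla H<0$. So (2) is well defined and reads
$$x^{k+1}=\nabla\Lambda(\gamma\nabla H(x^k)). \tag{8}$$
On $K$ we have $\Psi=\Lambda^*/\gamma-H$. The fixed points of (8) are thus exactly the stationary points of $\Psi$ restricted to $K$. In particular, all local minimizers lie in the range of $\mathcal B$.

### 4.2 Below the threshold

For a set $S$ of pixels, let $Y_S$ be the total count of the detectors that see only pixels of $S$:
$$Y_S=\sum_{j\,:\,A_{ji}=0\ \forall i\notin S}y_j .$$

**Theorem 2** (Proof in Appendix D.1). *Fix $A$, $y$ and $\lambda$, and suppose that some set $S$ satisfies*
$$|S|(\gamma-a)>1+\gamma\lambda Y_S. \tag{9}$$
*For every integer $N\ge2$, there is a log-concave prior, supported on a segment of $(0,1]^n$, for which $\Psi$ has $N$ strict local minimizers whose values differ pairwise by at least $N$. Under Assumption 2, B-PnP converges to each of them from an open set of initializations in $\mathbb R^n$.*

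Condition (9) holds in the following cases.

- For any $a<\gamma-1/n$, it holds with $S=\{1,\dots,n\}$ and all small $\lambda$.
- For $a=\gamma-1$, it holds for all $y$ and $\lambda$ if every row of $A$ has at least three nonzero entries. Indeed, any pair $S$ then has $Y_S=0$.
- For $a=\gamma-1$ and $n\ge\gamma+1$, it holds for every problem with $\lambda\|y\|_1<1$.

One might hope to avoid these minimizers with a better initialization, a noise schedule or another algorithm. The next result rules out any polynomial-time remedy in the worst case, unless P = NP.

**Theorem 3** (Proof in Appendix D.2). *Fix $0<a<\gamma$. For even $n$, let $A$ sum the pixels in disjoint pairs, and let $y=2\cdot\mathbf 1$ and $\lambda=1/(2n)$. The following problem is NP-hard. The input is a rational affine map from a cube onto a full-dimensional polytope in $[1/4,7/4]^n$, and $\pi$ is the image of the uniform law on the cube. The task is to find a rational $x$ with*
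$$\Psi(x)\le\min\Psi+\frac{1-a/\gamma}{500}\,n. \tag{10}$$

These priors have log-concave densities and stay away from zero. Moreover $\lambda\|y\|_1=1/2$, so Assumption 2 holds.

### 4.3 Above the threshold

**Theorem 4** (Proof in Appendix D.3). *Suppose that $a\ge\gamma-1/n$ and that Assumption 2 holds. For every log-concave prior, every $x^0\in\mathbb R^n_{++}$, every $u\in K$ and every $k\ge1$,*
$$\Psi(x^k)-\Psi(u)\le\frac{D_h(u,x^0)}k. \tag{11}$$
*If $a>\gamma-1/n$, then $\Psi$ has a unique minimizer $x^*$, and*
$$D_h(x^*,x^k)\le\Big(\frac{\gamma}{a+1/n}\Big)^kD_h(x^*,x^0). \tag{12}$$
*For each $n$ and $k$, no smaller factor is valid in (12) for all such problems.*

Theorems 2 and 4 give an exact answer to our question. B-PnP satisfies $\Psi(x^k)\to\inf\Psi$ for all log-concave priors, all NoLip Poisson problems and all initializations if and only if $a\ge\gamma-1/n$.

On the instances of Theorem 3, we have $D_h(u,\mathbf 1)\le n$ for all $u\in K$. With shape $a\ge\gamma$, B-PnP started at $\mathbf 1$ therefore minimizes its objective to within $1/k$ per pixel in $k$ denoiser calls, whatever the size of the instance.

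## 5 Application to the choice of the training noise

Every shape $a\ge\gamma$ gives a convex problem in all dimensions. To choose among them, we consider priors that constrain the relative intensities of the pixels and leave the exposure free. We take $\lambda=1/\gamma$, so that the negative log-likelihood has unit weight in $\gamma\Psi$.

**Proposition 3** (Proof in Appendix E). *Let $K\subset\mathbb R^n_{++}$ be a relatively open convex cone of dimension $d$. Let $\pi$ have density proportional to $e^{-\langle b,x\rangle}$ on $K$, with $b\in\mathbb R^n_{++}$. Set $\lambda=1/\gamma$ and $w=b+A^T\mathbf 1$. Then the Poisson posterior mean has flux $\langle w,\mathbb E[x|y]\rangle=\|y\|_1+d$, while every stationary point $\hat x$ of $\Psi$ satisfies*
$$\langle w,\hat x\rangle=\|y\|_1+d+n(a-\gamma).$$

For these priors, the original shape loses exactly one photon per pixel, and there is no stationary point if $\|y\|_1+d\le n$. The only shape that reproduces the flux of the posterior mean is $a=\gamma$. Adopting it changes one parameter of the noise sampler. The form of the denoiser, the $L^2$ loss and the algorithm (2) stay the same.

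**Remark 3 (B-RED).** Hurault et al. (2023) also propose B-RED, which minimizes $\lambda f+g$ with no restriction on $\lambda$. No choice of shape makes this objective convex for all log-concave priors. Take $n=2$, $A=(1\ \ 1)$, $y>4+1/\lambda$, and let $\pi$ be the point mass at $\mathbf 1$. Then $g=D_h(\mathbf 1,\cdot)$ for all $a$ and $\gamma$. A minimizer $(t,t)$ of the objective on the diagonal exists and is stationary by symmetry, so
$$\lambda\Big(1-\frac y{2t}\Big)+\frac1t-\frac1{t^2}=0.$$
For $t\le2$, the left side is at most $\lambda(1-y/4)+1/4<0$. Hence $t>2$, and the second derivative in the direction $(1,-1)$ is $2(2-t)/t^3<0$.

## 6 Conclusion

With its original noise model, the guarantee of B-PnP cannot be improved from stationarity to global optimality, even for log-concave priors and exact denoisers. The obstruction disappears exactly at the shape $\gamma-1/n$. For such priors, and under the NoLip condition, raising the shape from $\gamma-1$ to $\gamma$ replaces an objective that is NP-hard to minimize by one on which B-PnP converges linearly. Natural image priors are not log-concave and trained networks are not exact, so the effect of this change on restoration quality remains to be measured.

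## A More details on the denoising prior

**Lemma 1.**

*(i) The domain of $\Lambda$ is open and contains $\{\theta\le0\}$. The map $\nabla\Lambda$ sends it onto $K$. The function $\Lambda^*$ is analytic on $K$ and equals $+\infty$ outside $K$.*

*(ii) If $x=\nabla\Lambda(\theta)$ and $w$ is parallel to $K$, the second derivative of $\Lambda^*$ at $x$ along $w$ is $\sup_v\{2\langle v,w\rangle-\langle v,\nabla^2\Lambda(\theta)v\rangle\}$.*

*(iii) $\Lambda^*\ge ah$ on $\mathbb R^n_{++}$. If $\rho$ is a probability measure with compact support in $\mathbb R^n_{++}$ and mean $x$, then*
$$\Lambda^*(x)\le \mathrm{KL}(\rho\,|\,\pi)+a\int h\,d\rho. \tag{13}$$

*Proof.* A finite log-concave measure has an exponential moment. Applied to $\pi$, this shows that $\Lambda$ is finite for $\theta\le0$. Applied to $e^{\langle\theta,\cdot\rangle-ah}\pi$, it shows that the domain is open.

For an exponential family with open parameter domain and full-dimensional support, $\Lambda$ is analytic with positive definite Hessian, and $\nabla\Lambda$ is a bijection onto the interior of the convex support (Brown, 1986, Chapter 2 and Theorem 3.6). We apply this in the affine hull of $K$. There, $\Lambda^*$ is analytic on $K$ and its Hessian is the inverse of that of $\Lambda$. This gives (ii).

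If $x\notin K$, separation gives $\theta$ with $\langle\theta,x'-x\rangle<0$ for $\pi$-almost every $x'$. By dominated convergence, $t\langle\theta,x\rangle-\Lambda(t\theta)\to+\infty$ as $t\to\infty$. This completes (i).

For (iii), take $\theta=a\nabla h(x)$. The exponent in (4) is then maximal at $x$, so $\Lambda(\theta)\le\langle\theta,x\rangle-ah(x)$. Finally, Jensen's inequality gives $\Lambda(\theta)\ge\langle\theta,x\rangle-a\int h\,d\rho-\mathrm{KL}(\rho|\pi)$ for every $\theta$, which is (13). ∎

*Proof of Proposition 1.* Differentiating (5) gives $\nabla g(z)=-\nabla^2h(z)\mathcal B(z)-\nabla h(z)$. Since $-\nabla h(z)=\nabla^2h(z)z$, the first identity follows. Next, $\langle\nabla h(z),z\rangle=-n$, so
$$\phi(x)+D_h(x,z)=\frac1\gamma\big(\Lambda^*(x)-\langle\gamma\nabla h(z),x\rangle\big)-h(z)-n .$$
By the Fenchel–Young inequality, this is at least $g(z)$, with equality exactly at $x=\mathcal B(z)$. ∎

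## B Proof of Proposition 2

**Reduction to a smooth density.** The measure $\mu$ is log-concave, so it has second moments. Inequality (6) is preserved when the first two moments converge. By dominated convergence, we may first restrict $\nu$ to a compact box in $\mathbb R^n_{++}$ and renormalize.

Choose $c$ so that this box lies in $\Omega=\{x:\sum_i\omega(x_i)<c\}$. The domain $\Omega$ is smooth, bounded and convex, and $\overline\Omega\subset\mathbb R^n_{++}$. Convolve $\nu$ with a Gaussian of vanishing variance, restrict to $\Omega$ and renormalize. The moments converge again. It is therefore enough to treat $\mu=e^{-W}dx$ on $\Omega$, with $W$ smooth on $\overline\Omega$ and
$$\nabla^2W\succeq G:=\operatorname{Diag}(G_1,\dots,G_n),\qquad G_i=a/x_i^2 .$$
All expectations below are under $\mu$.

**Integration by parts.** For a smooth vector field $\xi$, write $\delta\xi=\langle\nabla W,\xi\rangle-\operatorname{div}\xi$ and $(D\xi)_{ij}=\partial_j\xi_i$. If $\xi$ is tangent to $\partial\Omega$, then for every smooth $u$,
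$$\mathbb E[u\,\delta\xi]=\mathbb E\langle\nabla u,\xi\rangle. \tag{14}$$
Direct differentiation gives
$$\langle\nabla\delta\xi,\xi\rangle=\langle\nabla^2W\xi,\xi\rangle+\operatorname{tr}\big((D\xi)^2\big)+\delta\big((D\xi)\xi\big).$$
Let $\mathbf n$ be the outer normal. The last term has expectation $-\int_{\partial\Omega}\langle(D\xi)\xi,\mathbf n\rangle e^{-W}$. Differentiating $\langle\xi,\mathbf n\rangle=0$ along $\xi$ gives $-\langle(D\xi)\xi,\mathbf n\rangle=\langle\xi,(D\mathbf n)\xi\rangle$, which is nonnegative because $\Omega$ is convex. So every tangent field satisfies
$$\mathbb E(\delta\xi)^2\ge\mathbb E\langle G\xi,\xi\rangle+\mathbb E\operatorname{tr}\big((D\xi)^2\big). \tag{15}$$

We also use the solvability of the Neumann problem. Let $M$ be a smooth symmetric positive definite matrix field on $\overline\Omega$, and let $F$ be smooth with $\mathbb EF=0$. Then there is a smooth $\psi$ such that $\xi=M\nabla\psi$ is tangent and $\delta\xi=F$.

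**Lemma 2.** *For smooth $u$, let $Q_i(u)=\mathbb E\big[x_i^{-2}\big(u^2+\langle G^{-1}\nabla u,\nabla u\rangle\big)\big]$. Then $\bar x_i^2\ge\Sigma_{ii}$ and*
$$(\mathbb Eu)^2\le(\bar x_i^2-\Sigma_{ii})\,Q_i(u).$$

*Proof.* Take a tangent field $\xi=x_i\zeta$, with $\zeta=\nabla\psi$ and $\delta\xi=x_i-\bar x_i$. By (14), $\mathbb E\xi_i=\Sigma_{ii}$. Since $D\xi=x_i\nabla^2\psi+\zeta e_i^T$,
$$\operatorname{tr}\big((D\xi)^2\big)=x_i^2\|\nabla^2\psi\|_F^2+2\langle\nabla\zeta_i,\xi\rangle+\zeta_i^2 .$$
By (14) again,
$$\mathbb E\langle\nabla\zeta_i,\xi\rangle=\mathbb E[\zeta_i(x_i-\bar x_i)]=\Sigma_{ii}-\bar x_i\,\mathbb E\zeta_i .$$
So (15) gives $\Sigma_{ii}\ge\mathbb E\langle G\xi,\xi\rangle+2\Sigma_{ii}-2\bar x_i\mathbb E\zeta_i+\mathbb E\zeta_i^2$, that is,
$$\mathbb E\langle G\xi,\xi\rangle+\mathbb E(\bar x_i-\zeta_i)^2\le\bar x_i^2-\Sigma_{ii}. \tag{16}$$

From $\delta\xi=x_i\,\delta\zeta-\zeta_i$ we get $\delta\zeta=1-(\bar x_i-\zeta_i)/x_i$. Applying (14) to the tangent field $\zeta$ yields
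$$\mathbb Eu=\mathbb E\Big[\frac u{x_i}(\bar x_i-\zeta_i)+\Big\langle\frac{\nabla u}{x_i},\xi\Big\rangle\Big].$$
The Cauchy–Schwarz inequality and (16) conclude. ∎

**End of the proof.** Fix $v\in\mathbb R^n$ and let $s=\langle v,\Sigma v\rangle$. Take a tangent field $\xi=G^{-1}\nabla\psi$ with $\delta\xi=\langle v,x-\bar x\rangle$. Since $G_i$ depends only on $x_i$, we have $G_i\partial_j\xi_i=\partial_{ij}\psi=G_j\partial_i\xi_j$ for $i\ne j$. Hence
$$\operatorname{tr}\big((D\xi)^2\big)=\sum_{i,j}\frac{G_i}{G_j}(\partial_j\xi_i)^2=\sum_iG_i\langle G^{-1}\nabla\xi_i,\nabla\xi_i\rangle ,$$
and (15) becomes $s\ge a\sum_iQ_i(\xi_i)$. By (14), Lemma 2 and the Cauchy–Schwarz inequality,
$$s^2=\Big(\sum_iv_i\,\mathbb E\xi_i\Big)^2\le\Big(\sum_iv_i^2(\bar x_i^2-\Sigma_{ii})\Big)\sum_iQ_i(\xi_i)\le\frac sa\sum_iv_i^2(\bar x_i^2-\Sigma_{ii}).$$
This is (6). The last claim follows from $\Sigma\preceq n\operatorname{Diag}(\Sigma_{ii})$. ∎

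## C Proof of Theorem 1

**(i)** Let $x=\nabla\Lambda(\theta)\in K$. The probability measure proportional to $e^{\langle\theta,\cdot\rangle-ah}\pi$ has mean $x$ and covariance $\nabla^2\Lambda(\theta)$. By Proposition 2 and Lemma 1(ii), the second derivative of $\Lambda^*$ at $x$ along $w$ is at least
$$\sup_v\Big\{2\langle v,w\rangle-\frac1\kappa\sum_iv_i^2x_i^2\Big\}=\kappa\sum_i\frac{w_i^2}{x_i^2}.$$
Thus $\Lambda^*-\kappa h$ is convex on $K$. Dividing by $\gamma$ gives (i).

**(ii)** Let $U(x)=\tau\sum_{i\sim j}|x_i-x_j|^r$. Write $x=s\mathbf 1+w$ with $w\perp\mathbf 1$. Then $U(x)=U(w)$, and $e^{-U}$ is integrable on $\mathbf 1^\perp$ because the grid is connected. We claim that
$$\Lambda^*(t\mathbf 1)=nbt-n\kappa\log t+O(1)\qquad(t\to\infty). \tag{17}$$

For the lower bound, take $\theta=(b-\frac1{nt})\mathbf 1$. The arithmetic-geometric mean inequality gives $\prod_ix_i\le s^n$. Hence
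$$e^{\Lambda(\theta)}\le C\int_0^\infty s^{na}e^{-s/t}ds=C't^{n\kappa},$$
while $\langle\theta,t\mathbf 1\rangle=nbt-1$.

For the upper bound, let $t\ge4$ and let $\rho$ be uniform on $\{|s-t|\le t/2,\ \|w\|\le1\}$. Its mean is $t\mathbf 1$, and $\mathrm{KL}(\rho|\pi)=nbt-\log t+O(1)$. On its support, $h\le-n\log(t/4)$. So (13) completes the proof of (17).

It follows that
$$\gamma\phi(t\mathbf 1)-nbt=n(\gamma-\kappa)\log t+O(1).$$
If $\kappa<\gamma$, this function is $o(t)$ and tends to $+\infty$. A convex function on a half-line that is $o(t)$ is nonincreasing. So the function is nonconvex on some interval $[t_1,t_2]\subset(0,\infty)$.

Changing $b$ changes $\Lambda^*(x)-b\sum_ix_i$ only by a constant, so this interval can be chosen independently of $b$. Translations of the grid preserve $\pi$. Therefore $\nabla\Lambda^*(t\mathbf 1)=(b-c(t))\mathbf 1$, with $c$ continuous and independent of $b$. We have $c>0$, because $\Lambda(s\mathbf 1)=+\infty$ for $s\ge b$. If $b<\min_{[t_1,t_2]}c$, these gradients have negative entries, and by (4) the segment lies in the range of $\mathcal B$. ∎

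## D The B-PnP algorithm

### D.1 Proof of Theorem 2

Set
$$p=|S|,\qquad q=pa+1,\qquad \beta=p(\gamma-a)-1-\gamma\lambda Y_S>0 .$$
For $t\in(0,1]$, let $x(t)$ equal $t$ on $S$ and $1$ elsewhere. Then $h(x(t))=-p\log t$. Each $(Ax(t))_j$ is a positive multiple of $t$ if row $j$ is supported in $S$. Otherwise it stays between two positive constants. Hence $f(x(t))+Y_S\log t$ is bounded, and
$$-\gamma H(x(t))=(q+\beta)\log t+O(1)\quad\text{on }(0,1]. \tag{18}$$

**The prior.** Let $L\ge1$ be a large parameter. Set $t_0=1/2$ and, for $1\le j\le N$,
$$L_j=4^jL,\qquad t_j=t_{j-1}e^{-L_j}.$$
Define
$$P(t)=\min_{0\le j\le N}\omega(t/t_j),\qquad V(t)=-\beta\log t-\beta P(t)=\beta\max_j\Big(1-\frac t{t_j}-\log t_j\Big).$$
The function $V$ is convex. Let $\pi$ be the law of $x(T)$, where $T$ has density $e^{-V}/Z$ on $[t_N/2,1]$. Put
$$I(t)=\Lambda^*(x(t))-\log Z,\qquad F(t)=I(t)-\gamma H(x(t))=\gamma\Psi(x(t))-\log Z .$$
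Below, $C$ denotes constants independent of $L$, $j$ and $t$.

**Two-sided estimates.** Let $t\in[t_N,t_0]$. By definition,
$$I(t)=\sup_{\theta\in\mathbb R}\Big\{-\log\int_{t_N/2}^1e^{\theta(u-t)-V(u)}u^{q-1}du\Big\}.$$
Choose $\theta=V'(t)-1/t$, where $V'(t)$ is any subgradient. By convexity of $V$, the integral is at most
$$e^{-V(t)}\int_0^\infty e^{1-u/t}u^{q-1}du=e^{1-V(t)}\,\Gamma(q)\,t^q .$$
So $I(t)\ge V(t)-q\log t-C$.

Next, apply (13) to the image of the uniform law on $[t/2,3t/2]$. This gives $I(t)\le\max_{[t/2,3t/2]}V-q\log t+C$. With (18), we obtain
$$-\beta P(t)-C\ \le\ F(t)\ \le\ -\beta\min_{[t/2,\,3t/2]}P+C. \tag{19}$$

**Local minimizers.** Since $P(t_j)=0$, we have $F(t_j)\ge-C$ for all $j$. On $[t_j,t_{j-1}]$, we have $P(t)\le\omega(t/t_{j-1})\le L_j$.

Now take $t=\sqrt{t_jt_{j-1}}$. Every $u\in[t/2,3t/2]$ satisfies $|\log(u/t_l)|\ge L_j/2-\log2$ for all $l$. Since $\omega(s)\ge|\log s|-1$, this gives $P(u)\ge L_j/2-2$. By (19), the minimum $F_j$ of $F$ on $[t_j,t_{j-1}]$ satisfies
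$$-\beta L_j-C\le F_j\le-\beta L_j/2+C .$$
For large $L$, this minimum is attained at an interior point $s_j$, and $F_j-F_{j+1}\ge\beta L_j-2C\ge\gamma N$.

The function $F$ is analytic and nonconstant, so its critical points are isolated. Thus $F'<0$ just to the left of $s_j$ and $F'>0$ just to the right. Since $\Psi=+\infty$ off the segment, each $x(s_j)$ is a strict local minimizer of $\Psi$.

**Attraction.** Under Assumption 2, the step (8) sends $x(t)$ to $x(t^+)$, where
$$I'(t^+)=\gamma\,\frac{d}{dt}H(x(t))=I'(t)-F'(t).$$
The function $I'$ is strictly increasing and $H$ is convex. So the continuous map $t\mapsto t^+$ is nondecreasing, it fixes $s_j$, and $t^+-t$ has the sign of $-F'(t)$. Orbits that start near $s_j$ therefore converge monotonically to $s_j$. Finally, (8) maps $\mathbb R^n_{++}$ continuously into the segment. Hence a neighborhood of $x(s_j)$ in $\mathbb R^n$ is attracted to $x(s_j)$. ∎

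### D.2 Proof of Theorem 3

We use the following result of Håstad (2001). For every constant $c_0>16/17$, it is NP-hard to find a cut of a multigraph with at least $c_0$ times the maximum number of edges. As is usual for concave minimization, we encode cuts as vertices of a cube.

Consider a multigraph with $d$ vertices and edge set $E$, without loops or isolated vertices. Let $M$ be its maximum cut. Then $d\le2|E|$ and $M\ge|E|/2$.

Set $\varepsilon=1-a/\gamma$ and $c=\varepsilon/500$. Choose a rational $\eta\in(0,1/4]$ and then an integer $R$, both depending only on $a$ and $\gamma$, such that
$$16\eta+\frac{\log(2/\eta)}{\gamma R}\le c. \tag{20}$$

**The instance.** Each edge $ij$ receives $R$ pairs of pixels, so $n=2R|E|$. For $t\in[-1,1]^d$, let $x(t)$ take the values $1+(t_i-t_j)/4$ and $1-(t_i-t_j)/4$ on each of these pairs. The operator $A$ sums each pair, so $f(x(t))=0$. The prior is the image of the uniform law on $[-1,1]^d\times[-1,1]^n$ under
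$$(t,s)\mapsto x(t)+\eta s .$$
Its support is a full-dimensional polytope in $[1/4,7/4]^n$. On this box, $h$ is $4n$-Lipschitz for the sup norm. Moreover,
$$h(x(t))=R\,J(t),\qquad J(t)=-\sum_{ij\in E}\log\Big(1-\frac{(t_i-t_j)^2}{16}\Big).$$
The function $J$ is convex. For $\sigma\in\{\pm1\}^d$, we have $J(\sigma)=\ell\operatorname{cut}(\sigma)$ with $\ell=\log(4/3)$.

**Lower bound on $\Psi$.** Since $f\ge0$ and $\Lambda^*\ge ah$, every point $x=x(t)+\eta s$ of the support satisfies
$$\Psi(x)\ge-\varepsilon h(x)\ge-\varepsilon RJ(t)-4n\eta. \tag{21}$$

**Upper bound on $\min\Psi$.** The minimum exists because $\Psi$ is lower semicontinuous with bounded domain. Let $\sigma$ be a maximum cut. Let $\rho$ be the image of the uniform law on
$$\{t:\sigma_it_i\in[1-\eta,1]\text{ for all }i\}\times[-1,1]^n .$$
Then $\rho\le(2/\eta)^d\pi$, so $\mathrm{KL}(\rho|\pi)\le d\log(2/\eta)\le(n/R)\log(2/\eta)$.

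The support of $\rho$ is convex and lies within sup distance $3\eta/2$ of $x(\sigma)$. Hence $|h-R\ell M|\le6n\eta$ on it, and in particular at the mean $\bar x$ of $\rho$. This mean has the form $x(t)$, so $f(\bar x)=0$. By (13),
$$\min\Psi\le\Psi(\bar x)\le-\varepsilon R\ell M+12n\eta+\frac{n\log(2/\eta)}{\gamma R}. \tag{22}$$

**Rounding.** Let $x$ be a rational point satisfying (10). It lies in $K$, so linear programming finds $(t,s)$ in the cube with $x=x(t)+\eta s$. By (10) and (20)–(22),
$$\varepsilon R\,(\ell M-J(t))\le2cn=4cR|E|\le8cRM .$$
Therefore
$$\frac{J(t)}\ell\ge\Big(1-\frac8{500\,\ell}\Big)M\ge0.944\,M .$$
Jensen's inequality, applied to independent signs with means $t_i$, gives
$$\frac{J(t)}\ell\le\sum_{ij\in E}\frac{1-t_it_j}2 .$$
The right side is affine in each $t_i$. We can thus move the coordinates to $\pm1$, one at a time, without decreasing it. This produces in polynomial time a cut of size at least $0.944\,M$, and $0.944>16/17$. ∎

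### D.3 Proof of Theorem 4

**One step.** Let $x\in\mathbb R^n_{++}$, let $x^+\in K$ be its image under (8), and let $u\in K$. The vector $\gamma\nabla H(x)$ is a subgradient of $\Lambda^*$ at $x^+$. Since $\Lambda^*-\kappa h$ is smooth and convex on $K$,
$$\Lambda^*(u)-\Lambda^*(x^+)\ge\gamma\langle\nabla H(x),u-x^+\rangle+\kappa D_h(u,x^+).$$
Both $H$ and $f$ are convex, so $0\le D_H\le D_h$. Hence
$$H(u)-H(x^+)-\langle\nabla H(x),u-x^+\rangle=D_H(u,x)-D_H(x^+,x)\le D_h(u,x).$$
Combining the two inequalities gives
$$\Psi(x^+)-\Psi(u)\le D_h(u,x)-\frac\kappa\gamma D_h(u,x^+). \tag{23}$$
Taking $u=x=x^k$ shows that $\Psi(x^k)$ is nonincreasing for $k\ge1$. When $\kappa\ge\gamma$, summing (23) over the first $k$ steps gives (11).

**Linear convergence.** Let $\kappa>\gamma$. On $K$,
$$\gamma\Psi=\Big(1-\frac\gamma\kappa\Big)\Lambda^*+\Big[\frac\gamma\kappa(\Lambda^*-\kappa h)+\gamma\lambda f\Big].$$
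The bracket is convex, so it has an affine minorant. The function $\Lambda^*$ is lower semicontinuous and infinite outside $K$. Thus $\Psi\to+\infty$ at the relative boundary of $K$, and $\Psi$ is a closed convex function.

Any ray in $K$ has a nonnegative direction, so $-h$ is nondecreasing along it. Also $\Lambda^*\to+\infty$ along it, because $\Lambda$ is finite near $0$. As $f\ge0$, the function $\Psi$ has no direction of recession. It therefore attains its minimum (Rockafellar, 1970, Theorem 27.2). The minimizer $x^*$ is unique because $\Psi$ is strictly convex by Theorem 1(i). Taking $u=x^*$ in (23) gives (12).

**Sharpness.** Let $A=\mathrm{Id}$ and $y=0$, so that Assumption 2 holds. Let $\pi$ be the law of $T\mathbf 1$, with $T$ standard exponential. If $x^k=t_k\mathbf 1$, then (8) gives $x^{k+1}=t_{k+1}\mathbf 1$, where $t_{k+1}$ is the mean of a gamma law with shape $n\kappa$ and rate $1+n\gamma\lambda+n\gamma/t_k$. Thus
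$$\frac1{t_{k+1}}=\frac\gamma\kappa\cdot\frac1{t_k}+\frac{1+n\gamma\lambda}{n\kappa}.$$
Write $x^*=t^*\mathbf 1$. Then $D_h(x^*,t\mathbf 1)\sim nt^*/t$ as $t\to0$. For fixed $k$, the ratio $D_h(x^*,x^k)/D_h(x^*,x^0)$ therefore tends to $(\gamma/\kappa)^k$ as $t_0\to0$. ∎

## E Proof of Proposition 3

The posterior density on $K$ is proportional to $e^{-\langle w,x\rangle}\prod_j(Ax)_j^{y_j}$, and the product is homogeneous of degree $\|y\|_1$. In polar coordinates, $\langle w,x\rangle$ therefore has a gamma law with shape $\|y\|_1+d$ and rate $1$. This gives the first claim.

Let $\Lambda_0(\theta)=\log\int_Ke^{\langle\theta,x\rangle-ah(x)}dx$. Up to a constant, $\Lambda^*=\Lambda_0^*+\langle b,\cdot\rangle$. A change of variables gives $\Lambda_0(\theta/t)=\Lambda_0(\theta)+(na+d)\log t$. Hence $\Lambda_0^*(tx)=\Lambda_0^*(x)-(na+d)\log t$. With $\gamma\lambda=1$, we obtain
$$\gamma\Psi(t\hat x)=t\langle w,\hat x\rangle-\big(\|y\|_1+d+n(a-\gamma)\big)\log t+\text{const}.$$
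At a stationary point, the derivative at $t=1$ vanishes, which gives the second claim. ∎
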